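\documentclass{amsart}

\usepackage{amssymb}
\usepackage{a4wide}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Exact convergence of CBO with Heaviside switch]{Exact convergence of consensus-based optimization with Heaviside switch at a fixed temperature}
\author{Claude}
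\date{Autonomous unpublished manuscript}
\keywords{Consensus-based optimization; Heaviside function; mean-field equation; premature consensus; exponential convergence}
\subjclass[2020]{35Q84, 35B40, 60H10, 90C26}

\begin{document}

\begin{abstract}
We study the mean-field consensus-based optimization (CBO) model of Pinnau, Totzeck, Tse and Martin in its original form, where a Heaviside function switches off the drift of agents that are better than the weighted average. Known convergence results leave an error that disappears only as the weight parameter $\alpha$ tends to infinity. We show that the switch removes this error. For nonconvex objectives with a nondegenerate global minimizer in dimension $d\ge2$, and for noise below an explicit level independent of $\alpha$, the distribution of the agents converges exponentially fast to the exact minimizer for every fixed $\alpha$ above a threshold. If the Heaviside function is regularized at scale $\e$, the remaining error is bounded by a power of $\e$, uniformly in $\alpha$.
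\end{abstract}

\maketitle

\section{Introduction}
Methods that minimize a nonconvex function $f\colon\rr^d\to\rr$ with a swarm of agents face a basic conflict. The swarm has to contract in order to produce an answer, but once it has contracted it can no longer correct that answer. {\em Consensus-based optimization} (CBO), proposed by Pinnau, Totzeck, Tse and Martin \cite{PTTM}, is a swarm method for which this conflict can be studied rigorously. The agents drift towards their average, weighted by $e^{-\alpha f}$, at a rate $\lambda$, and they are perturbed by a multiplicative noise of strength $\sigma$. In the original model the drift carries a regularized Heaviside factor $H$, so that it acts mainly on agents that are worse than the weighted average.

The analysis in \cite{PTTM} sets $\sigma=0$ and $H\equiv1$. Its main result \cite[Lemma~2.3]{PTTM} concerns a class of convex objectives, and provides for each tolerance a value of $\alpha$ for which the limiting consensus is optimal within that tolerance. Noise and nonconvex objectives were treated for well-prepared initial data in \cite{CCTT}, and on the particle level in \cite{HJK}. The closest result to ours is due to Fornasier, Klock and Riedl \cite[Theorem~3.7]{FKR}, whose framework also admits certain factors $H$. For $\lambda>d\sigma^2$, in the normalization used below, they prove that the mean squared distance to the global minimizer $x_*$ decays exponentially until it reaches a prescribed tolerance. There, $\alpha$ depends on the tolerance and the estimate ends at a finite time. Fornasier and Sun \cite{FS} showed that for $d\ge2$ the initial support need not contain $x_*$.

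On an infinite time horizon, Ref.~\cite{GHKV} treats $H\equiv1$ with a noise that is exponentially small in $\alpha$. Other works change the model, by rescaling the weighted average \cite{HKS} or by using a noise that does not vanish \cite{BDP,FHKM}. Ref.~\cite{BDP}, for instance, obtains a limiting mean squared error $O(1/\alpha)$, and Ref.~\cite{FHKM} records the long-time problem for the unmodified dynamics as open beyond well-prepared data. In all of these results, the bound on the error of the consensus point vanishes only as $\alpha\to\infty$. For $H\equiv1$ such an error is really present (see Section~\ref{sec:noswitch}).

We show that the Heaviside factor, which is usually dropped, eliminates this error. We pursue two aims:
\begin{enumerate}
\item[(i)] Prove for the full stochastic model in $d\ge2$, with a Heaviside function regularized at any scale $\e\ge0$, that the law $\rho_t$ and its weighted average $v_f[\rho_t]$ satisfy
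\[
 |v_f[\rho_t]-x_*|^2+\int_{\rr^d}|x-x_*|^2d\rho_t\le C\big(e^{-\kappa t}+\e^\gamma\big)\qquad\text{for all }t\ge0,\ \alpha\ge\alpha_0,
\]
with constants independent of $t$, $\alpha$ and $\e$ (Theorem~\ref{thm:main}). For the Heaviside function itself, $\e=0$, this is exponential convergence to the exact minimizer at a fixed $\alpha$.
\item[(ii)] Identify the mechanism: the switch and the noise together make consensus unstable at the points near $x_*$ other than $x_*$ itself (Lemma~\ref{lem:cone} and Proposition~\ref{prop:dichotomy}).
\end{enumerate}

Our hypotheses are stronger than those of \cite{FKR} in two main respects. The minimizer must be nondegenerate after a monotone change of the values of $f$, and we need $\lambda>4\tau\sigma^2$, where $\tau\ge d$ measures its conditioning. The Ackley and Rastrigin functions are both covered, with $\tau=d$.

Section~\ref{sec:model} sets up the model, derives a Lyapunov functional that works for all $\alpha$, and confines the swarm near $x_*$. It also settles the case without noise. Section~\ref{sec:exact} contains the instability argument and the main theorem. Examples and counterexamples follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusion}.

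\section{The CBO Model with Heaviside Switch}\label{sec:model}
Let $\lambda>0$ and $\sigma,\alpha\ge0$. The mean-field process of \cite{PTTM} is
\begin{subequations}\label{eq:model}
\begin{gather}
 dX_t=-\lambda h_t\,(X_t-v_t)\,dt+\sqrt2\,\sigma|X_t-v_t|\,dW_t,\label{eq:sde}\\
 h_t=H\big(f(X_t)-f(v_t)\big),\qquad v_t=v_f[\rho_t]=\frac{\int x\,e^{-\alpha f}d\rho_t}{\int e^{-\alpha f}d\rho_t},\qquad\rho_t=\text{law}(X_t),\label{eq:closure}
\end{gather}
\end{subequations}
where $W$ is a $d$-dimensional Brownian motion for a filtration $(\F_t)$. We write $s^\pm=\max\{\pm s,0\}$.

\begin{definition}
A \emph{switch of width $\e\in[0,\infty]$} is a function $H\colon\rr\to[0,1]$, continuous on $\rr\setminus\{0\}$, such that for some $\bar h\in[\frac12,1]$,
\begin{equation}\label{eq:switch}
 sH(s)\ge\max\{\bar hs,\ s^+-\e\}\qquad\text{for all }s\in\rr.
\end{equation}
\end{definition}

The Heaviside function has width $0$. The regularization $H^\e(s)=\frac12+\frac12\erf(s/\e)$ used in \cite{PTTM} is a switch of width $\e$, because $u(1-\erf u)\le1$ for $u\ge0$. The choice $H\equiv1$ has width $\infty$.

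\begin{definition}
A \emph{solution} of \eqref{eq:model} is a weak solution of \eqref{eq:sde} with $\rho\in\C([0,\infty),\P_2(\rr^d))$, $v_t=v_f[\rho_t]$, and a progressively measurable $h_t\in[0,1]$ that is given by \eqref{eq:closure} whenever $f(X_t)\ne f(v_t)$.
\end{definition}

As is customary for discontinuous right-hand sides, the value at the jump is left free. Our estimates hold for every solution, so uniqueness is not needed. Note that $v$ is deterministic and continuous. We work under the following assumptions.
\begin{enumerate}
\item[(A1)] $f$ is continuous, and $\inf_{|x-x_*|\ge\delta}f(x)>f(x_*)$ for every $\delta>0$.
\item[(A2)] For some strictly increasing, locally Lipschitz $\psi\colon[0,\infty)\to[0,\infty)$ with $\psi(0)=0$, the function $g=\psi(f-f(x_*))$ is $\C^2$ near $x_*$, and $A=\nabla^2g(x_*)$ is positive definite.
\item[(A3)] $0<4\tau\sigma^2<\lambda$, where $\tau=\tr A/\lambda_{\min}(A)$.
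\item[(A4)] $\rho_0\in\P_2(\rr^d)$ has a density. Moreover, either $x_*\in\supp\rho_0$, or $c|x|^2-C\le f(x)\le C(1+|x|^2)$ on $\rr^d$ for some $c,C>0$.
\end{enumerate}
Away from $x_*$, the objective need only be continuous. In all proofs we normalize $x_*=0$ and $f(x_*)=0$, and $B_\delta$ is the open ball of radius $\delta$ around $0$. Positive constants $c,C$ may change from line to line, but never depend on $\alpha$, $H$ or the solution. The generator of \eqref{eq:sde} is denoted by
\[
 \LL=-\lambda h\,(x-v)\cdot\nabla+\sigma^2|x-v|^2\Delta .
\]

We shall twice change the drift. Given $t\ge0$, $\Gamma\ge0$ and $\sigma>0$, Girsanov's theorem yields a probability $\QQ$, equal to $\PP$ on $\F_t$, under which the drift of \eqref{eq:sde} on $[t,t+1]$ is $\Gamma(X-v)$. The Girsanov integrand is bounded by $(\Gamma+\lambda)/(\sqrt2\sigma)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:girsanov}
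 \PP(E)\ge e^{-(\Gamma+\lambda)^2/(2\sigma^2)}\,\QQ(E)^2\qquad\text{for all }E\in\F_{t+1}.
\end{equation}

\subsection{The interplay of the weight and the switch}
Both the weight and the switch rank an agent against $v_t$. When $v_t$ is close to $x_*$, a strongly convex function produces the same ranking on all of $\rr^d$.

\begin{lemma}\label{lem:G}
Assume \textup{(A1)--(A3)}, and fix $0<m<\lambda_{\min}(A)$ and $\ell>\tr A$ with $\lambda m>4\sigma^2\ell$. There are $G\in\C^2(\rr^d)$ and $b,C_0>0$ such that
\[
 G(0)=0,\qquad\nabla G(0)=0,\qquad\nabla^2G\ge mI,\qquad\Delta G\le\ell,
\]
and such that, for all $x,v\in\rr^d$ with $G(v)\le b$, the differences $G(x)-G(v)$ and $f(x)-f(v)$ have the same sign and
\begin{equation}\label{eq:compare}
 |G(x)-G(v)|\le C_0(1+G(x))\,|f(x)-f(v)|.
\end{equation}
\end{lemma}
\begin{proof}
Let $g_0(x)=\frac12x\cdot Ax$ and $G=g_0+\zeta(\cdot/\delta)(g-g_0)$, where $\zeta\in\C_c^\infty(B_2)$ equals $1$ on $B_1$. Since $g-g_0$ and its first two derivatives vanish at $0$, we have $\|\nabla^2G-A\|_\infty\to0$ as $\delta\to0$. Fix $\delta$ so small that the bounds on the Hessian hold, and let $f_\delta=\inf_{|x|\ge\delta}f>0$. Choose $b<m\delta^2/2$ such that $G(v)\le b$ implies $f(v)\le f_\delta/2$. Any such $v$ lies in $B_\delta$.

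For $x\in B_\delta$, both claims follow from $G=\psi(f)$. For $x\notin B_\delta$, we have $0<G(x)-G(v)\le G(x)$ and $f(x)-f(v)\ge f_\delta/2$.
\end{proof}

In particular $\nabla^2G\le\ell I$, $\ell\ge dm$ and $\frac m2|x|^2\le G(x)\le\frac\ell2|x|^2$. We set
\[
 M(t)=\E\,G(X_t),\qquad D_t=G(X_t)-G(v_t),\qquad a=\frac\lambda2-\frac{2\sigma^2\ell}m>0,\qquad\bar\e=C_0(1+b)\e.
\]
Whenever $G(v_t)\le b$, the inequalities \eqref{eq:switch} and \eqref{eq:compare} give
\begin{equation}\label{eq:hD}
 h_tD_t\ge\bar hD_t,\qquad h_tD_t\ge D_t^+-\e\,C_0(1+G(X_t)),\qquad h_tD_t\ge-\bar\e .
\end{equation}
The third inequality follows from the second, as $G(X_t)\le b$ when $D_t<0$.

\begin{lemma}\label{lem:lyapunov}
Assume \textup{(A1)--(A3)}. If $G(v_t)\le b$, then $G(v_t)\le M(t)$. For almost every such $t$,
\begin{align}
 M'(t)&\le-a\max\Big\{M(t)-G(v_t),\ \frac m2\,\E|X_t-v_t|^2\Big\},\label{eq:diss1}\\
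 M'(t)&\le-\frac\lambda2\big(M(t)-G(v_t)\big)+\lambda\bar\e\qquad\text{if also }M(t)\le b.\label{eq:diss2}
\end{align}
\end{lemma}
\begin{proof}
We omit the index $t$ and put $q=\frac m2|X-v|^2$. Strong convexity gives
\[
 \nabla G(v)\cdot(X-v)\le D-q,\qquad\nabla G(X)\cdot(X-v)\ge D+q.
\]
The weight $w=e^{-\alpha(f(X)-f(v))}$ satisfies $\E[w(X-v)]=0$, hence $\E[wq]\le\E[wD]$. By Lemma~\ref{lem:G}, $w\ge1$ where $D\le0$ and $w\le1$ where $D\ge0$. Thus $wD\le D$, and
\begin{equation}\label{eq:balance}
 0\le\E[q\one_{\{D\le0\}}]\le\E D=M-G(v).
\end{equation}
Let $\mu=2\sigma^2\ell/(\lambda m)<\frac12$. By It\^o's formula, \eqref{eq:balance} and $h\ge\frac12$ on $\{D>0\}$,
\[
 \lambda^{-1}M'\le-\E[hD]-\E[hq]+\mu\,\E q\le-\E[hD]+\mu\,\E D-(\tfrac12-\mu)\,\E[q\one_{\{D>0\}}].
\]
The first inequality in \eqref{eq:hD} gives $\E[hD]\ge\frac12\E D$, so $M'\le-a(\E D+\E[q\one_{\{D>0\}}])$. With \eqref{eq:balance}, this proves \eqref{eq:diss1}. If $M\le b$, the second inequality in \eqref{eq:hD} gives $\E[hD]\ge\E D-\bar\e$, which proves \eqref{eq:diss2}.
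\end{proof}

\subsection{Confinement near the global minimizer}
A large $\alpha$ is needed only during a fixed initial period, until $M$ has dropped below $b$. For this period we follow the strategy of \cite{FKR}, which combines a quantitative Laplace principle with a lower bound for the mass near $x_*$. That this mass is created by the noise when $d\ge2$ was observed in \cite{FS}.

\begin{lemma}\label{lem:trap}
Let $d\ge2$ and assume \textup{(A1)--(A4)}. There are $\alpha_0$, $C$ and an integer $n_0$ such that, for every $\alpha\ge\alpha_0$, every switch and every solution,
\begin{equation}\label{eq:trap}
 |v_t|+M(t)\le C\quad\text{for }t\ge0,\qquad G(v_t)\le M(t)\le b/2\quad\text{for }t\ge n_0.
\end{equation}
A solution on a bounded time interval obeys the same bounds on that interval.
\end{lemma}
\begin{proof}
Choose $\delta_0>0$ with $G\le b/4$ on $B_{2\delta_0}$. Let $f_0=\inf_{|x|\ge\delta_0}f$, and choose $\delta_1>0$ with $f\le f_0/2$ on $B_{\delta_1}$. Splitting the numerator of $v_t$ at $|x|=\delta_0$, we find
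\begin{equation}\label{eq:laplace}
 |v_t|\le\delta_0+e^{-\alpha f_0/2}\,\frac{\E|X_t|}{\rho_t(B_{\delta_1})}.
\end{equation}

\emph{Step 1: Persistence of mass.} Let $\Psi=u^3\in\C^2$ with $u=(\delta_1^2-|x|^2)^+$. Then
\[
 \LL\Psi=6\lambda hu^2\,x\cdot(x-v)+\sigma^2|x-v|^2\big(24u|x|^2-6du^2\big).
\]
Where $|x|^2\ge du/2$, we put $y=|x||x-v|$ and obtain $\LL\Psi\ge-6\lambda u^2y+12\sigma^2uy^2\ge-\frac{3\lambda^2}{4\sigma^2}\Psi$. Elsewhere $u\ge2\delta_1^2/(d+2)$, so $\LL\Psi\ge-C\Psi$ for $v$ in a bounded set. Hence $e^{Ct}\Psi(X_t)$ is a submartingale as long as $v_t$ stays in a given bounded set.

\emph{Step 2: Initial mass.} We claim that for $t_0=0$ or $t_0=1$,
\begin{equation}\label{eq:start}
 \E\Psi(X_{t_0})\ge c,\qquad M(t_0)\le C,\qquad|v_t|+M(t)\le C\quad\text{for }0\le t<t_0.
\end{equation}
If $0\in\supp\rho_0$, take $t_0=0$. Otherwise $f$ grows quadratically, and we take $t_0=1$. As $f$ and $e^{-\alpha f}$ are oppositely ordered, the weighted mean of $f$ is at most $\E f(X_t)$. Therefore $|v_t|^2\le C(1+\E|X_t|^2)$ (cf.~\cite{CCTT}), and Gronwall's lemma bounds $v$ and $M$ on $[0,1]$. By Step~1 and optional stopping, it remains to show that $X$ visits $B_{\delta_1/2}$ by time $1$ with probability at least $c$.

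By \eqref{eq:girsanov} with $\Gamma=0$, we may remove the drift. Then $X_t=X_0+\widetilde W_{S_t}$, where $S_t=2\sigma^2\int_0^t|X_s-v_s|^2ds$ and $\widetilde W$ is a Brownian motion independent of $X_0$, possibly on an enlarged space \cite[Chapter~V]{RY}. Since $\rho_0$ has a density, its support contains linearly independent points $x_1,x_2$. Choose $\vartheta\in(0,1)$ with $\vartheta|x_i|<\delta_1/4$ for $i=1,2$. The segments $I_i=[\vartheta x_i,x_i]$ are disjoint, so their distance is at least $4\eta$ for some $\eta\in(0,\delta_1/4)$. For one index $i$, the set of $t\in[0,1]$ with $\operatorname{dist}(v_t,I_i)\ge2\eta$ has measure at least $\frac12$. With $S_*=\sigma^2\eta^2$, the event
\[
 |X_0-x_i|<\frac\eta2,\qquad\sup_{s\le S_*}\Big|\widetilde W_s+\frac s{S_*}(1-\vartheta)x_i\Big|<\frac\eta2
\]
has probability at least $c$. If $S_1<S_*$ on this event, then $X$ stays within distance $\eta$ of $I_i$ up to time $1$, which forces $S_1\ge\sigma^2\eta^2=S_*$, a contradiction. So $S_t=S_*$ for some $t\le1$, and at that time $|X_t|<\delta_1/2$. This proves \eqref{eq:start}.

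\emph{Step 3: Continuation.} Using the bound in \eqref{eq:start}, fix an integer $n_0>t_0$ with $M(t_0)e^{-a(n_0-t_0)}\le b/4$. For large $\alpha$, \eqref{eq:laplace} gives $G(v_{t_0})\le b/4$. Let $[t_0,t_1]\subset[t_0,n_0]$ be the largest interval on which $G(v_t)\le b$. On it, $M\le C$ by \eqref{eq:diss1}, and $\rho_t(B_{\delta_1})\ge ce^{-Cn_0}$ by Step~1. For $\alpha$ above a threshold $\alpha_0$, \eqref{eq:laplace} then gives $G(v_t)\le b/4$ on $[t_0,t_1]$, so $t_1=n_0$ by continuity.

Now $M'\le-a(M-b/4)$ on $[t_0,n_0]$, whence $M(n_0)\le b/2$. After time $n_0$, Lemma~\ref{lem:lyapunov} gives $G(v_t)\le M(t)\le b/2$ as long as $G(v_t)\le b$. By continuity this holds forever.
\end{proof}

\begin{remark}
The constant $b$ may be decreased at will. Hence $\limsup_{t\to\infty}(|v_t-x_*|^2+\E|X_t-x_*|^2)$ tends to zero as $\alpha\to\infty$ for every switch, including $H\equiv1$. This is the conclusion of \cite[Lemma~2.3]{PTTM}, in the form of an upper limit, with noise and without convexity.
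\end{remark}

\begin{lemma}\label{lem:existence}
In the setting of Lemma~\ref{lem:trap}, a solution exists for every $\alpha\ge\alpha_0$ and every switch.
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection onto a closed ball around $0$ whose radius exceeds the bound on $|v_t|$ in \eqref{eq:trap}. Let $(X^k,h^k)$ be the continuous Euler--Maruyama approximation, with step $1/k$, of \eqref{eq:model} with $v_t$ replaced by $\Pi v_f[\rho_t]$. The coefficients grow linearly, uniformly in $k$. On bounded time intervals we thus have $\E\sup_t|X^k_t|^2\le C$ and $\E[|X^k_t-X^k_s|^4\,|\,X_0]\le C(1+|X_0|)^4|t-s|^2$.

Consequently, the triples $(X^k,\int_0^\cdot h^k\,ds,W)$ are tight. By Skorokhod's representation, a subsequence converges almost surely and locally uniformly to some $(X,\int_0^\cdot h\,ds,W)$ with $h\in[0,1]$. By uniform integrability, the weighted averages converge locally uniformly to $v_t=v_f[\text{law}(X_t)]$. The drift integrals converge pathwise, and the stochastic integrals converge because their integrands and the driving Brownian motions converge locally uniformly \cite[Theorem~2.2]{KP}. Where $f(X_t)\ne f(\Pi v_t)$, we have $h^k_t\to H(f(X_t)-f(\Pi v_t))$, which identifies $h_t$. For continuous $H$ this holds everywhere.

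The limit therefore solves \eqref{eq:model} until $v_t$ first reaches the boundary of the ball. By Lemma~\ref{lem:trap}, this never happens.
\end{proof}

\subsection{The noise-free case $\sigma=0$}
Without noise, the effect of the switch is easy to see: good agents stay where they are, and keep pulling the average towards them.

\begin{proposition}\label{prop:deterministic}
Let $d\ge1$, $\sigma=0$ and $\e=0$. Let $f$ satisfy \textup{(A1)} and be convex near $x_*$, and let $\rho_0\in\P_2(\rr^d)$ with $x_*\in\supp\rho_0$. Then there is $\alpha_0$ such that, for each $\alpha\ge\alpha_0$, solutions exist and all of them satisfy $v_t\to x_*$ and $\E|X_t-x_*|\to0$ as $t\to\infty$.
\end{proposition}
\begin{proof}
Let $f$ be convex and $L$-Lipschitz on $\overline{B_\delta}$. In this proof we use $G(x)=\min_{|y|\le\delta}(f(y)+L|x-y|)$. This function is convex, Lipschitz, positive away from $0$, and equal to $f$ on $B_\delta$. As in Lemma~\ref{lem:G}, there is $b>0$ such that $G(x)-G(v)$ and $f(x)-f(v)$ have the same sign whenever $G(v)\le b$.

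As long as $G(v_t)\le b$, the proof of \eqref{eq:balance}, with $q=0$ and a subgradient of $G$, gives $\E D_t\ge0$. Convexity also gives $\frac d{dt}G(X_t)\le-\lambda h_tD_t=-\lambda D_t^+$ along each path. So $M'\le-\lambda(M-G(v))$, and no sublevel set of $G$ loses mass. These two facts replace \eqref{eq:diss1} and Step~1 in the proof of Lemma~\ref{lem:trap}, with $t_0=0$. For $\alpha\ge\alpha_0$ we obtain $G(v_t)\le\min\{b,M(t)\}$ for all $t\ge0$, and existence follows as in Lemma~\ref{lem:existence}.

Finally, $(M-G(X))^+\le\E D+D^-$ and $G(X_t)\le G(X_0)$ imply
\[
 M'(t)\le-\lambda\E D_t^+\le-\lambda\E\big(M(t)-G(X_t)\big)^+\le-\lambda\int_{\rr^d}\big(M(t)-G\big)^+d\rho_0.
\]
Since $0\in\supp\rho_0$, the function $M$ cannot have a positive limit. Both claims follow, because for each $\eta>0$ convexity gives $|x|\le\eta+C_\eta G(x)$.
\end{proof}

\section{Exact Convergence in Multiple Dimensions ($d\ge2$)}\label{sec:exact}
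With noise, good agents do not stay in place. The dissipation in \eqref{eq:diss1} vanishes at every Dirac measure, so we have to rule out a collapse at a point other than $x_*$. Throughout this section, $d\ge2$, (A1)--(A4) hold, and $X$ is a solution satisfying \eqref{eq:trap}. Up to the end of Section~\ref{sec:instability}, all constants depend only on $d,\lambda,\sigma,m,\ell$, unless indicated otherwise.

\subsection{The spread of the swarm}
The first lemma says that the swarm cannot collapse faster than exponentially, and that any motion of $v$ spreads it out. Let $\beta=1/8$.

\begin{lemma}\label{lem:negative}
Let $X$ solve \eqref{eq:sde} for an arbitrary continuous deterministic path $v$ and an arbitrary progressively measurable $h\in[0,1]$. For $z\in\rr^d$ and $0\le t-s\le2$,
\[
 \E\big[|X_t-z|^{-\beta}\,\big|\,\F_s\big]\le C\Big(|X_s-z|^2+\int_s^t|v_u-z|^2du\Big)^{-\beta/2}.
\]
\end{lemma}
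\begin{proof}
We may take $z=0$. For $\delta>0$ and $u\in[s,t]$, define
\[
 p=\delta^2+16\sigma^2\int_u^t|v_{u'}|^2du',\qquad N=|x|^2+p,\qquad\Phi(u,x)=p^{7/8}/N.
\]
Then $\nabla\Phi=-2x\Phi/N$ and $\Delta\Phi\le4(|x|^2-p)\Phi/N^2$. We bound the drift term by Young's inequality, and then use $\frac12|v|^2-|x|^2\le|x-v|^2\le2|v|^2+2|x|^2$, to get
\[
 \frac{\LL\Phi}\Phi\le\frac{\lambda^2}{\sigma^2}+\sigma^2|x-v|^2\,\frac{5|x|^2-4p}{N^2}\le\frac{\lambda^2}{\sigma^2}+10\sigma^2+\sigma^2|v|^2\,\frac{10|x|^2-2p}{N^2}.
\]
The last term is absorbed by the time derivative,
\[
 \frac{\partial_u\Phi}\Phi=-16\sigma^2|v|^2\Big(\frac7{8p}-\frac1N\Big)=-\sigma^2|v|^2\,\frac{14|x|^4/p+12|x|^2-2p}{N^2}.
\]
Thus $e^{-Cu}\Phi(u,X_u)$ is a supermartingale. Since $\Phi(t,x)\ge\frac12\delta^{-1/4}$ for $|x|\le\delta$, and $\Phi\le N^{-1/8}$, we obtain
\[
 \PP\big(|X_t|\le\delta\,\big|\,\F_s\big)\le C\delta^{1/4}\Big(|X_s|^2+\int_s^t|v_u|^2du\Big)^{-1/8}.
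\]
As $\beta<1/4$, the claim follows by integrating this tail bound.
\end{proof}

Since $\rho_0$ has a density, there is an event $\Omega_0$, determined by $X_0$, such that $\PP(\Omega_0)\ge\frac12$ and the law of $X_0$ given $\Omega_0$ has a bounded density.

\begin{definition}
The \emph{spread} $r(t)$ of the swarm is given by
\[
 r(t)^{-\beta}=\sup\nolimits_{z\in\rr^d}\E\big[|X_t-z|^{-\beta}\,\big|\,\Omega_0\big].
\]
\end{definition}

The number $r(0)$ is positive and depends only on $\rho_0$. By Lemma~\ref{lem:negative}, there is $c_0\in(0,1)$ such that
\begin{equation}\label{eq:spread-lower}
 r(t)\ge c_0\,r(s),\qquad r(t)\ge c_0\min\nolimits_z\|v-z\|_{L^2(s,t)}\qquad\text{for }0\le t-s\le2.
\end{equation}
In the other direction, Jensen's inequality gives
\begin{equation}\label{eq:spread-upper}
 r(t)^2\le2\,\E|X_t-z|^2\quad\text{for all }z\in\rr^d,\qquad\text{in particular}\quad r(t)^2\le4M(t)/m.
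\end{equation}
A fixed fraction of the agents also reaches any given multiple of the spread.

\begin{lemma}\label{lem:lift}
For each $K\ge1$ there is $p_K>0$ such that $\PP(|X_{t+1}-z|\ge Kr(t))\ge p_K$ for all $t\ge0$ and $z\in\rr^d$.
\end{lemma}
\begin{proof}
Let $\QQ$ be as in \eqref{eq:girsanov}, and let $y$ solve $y'=\Gamma(y-v)$ on $[t,t+1]$ with $y_{t+1}=z$. Under $\QQ$, the process $U_u=e^{-\Gamma(u-t)}(X_u-y_u)$ solves \eqref{eq:sde} with $h=0$ and with the deterministic path $e^{-\Gamma(u-t)}(v_u-y_u)$ in place of $v$. Lemma~\ref{lem:negative}, applied to $U$ and the point $0$, yields
\[
 \E_\QQ\big[|X_{t+1}-z|^{-\beta}\,\big|\,\Omega_0\big]\le Ce^{-\beta\Gamma}\,\E\big[|X_t-y_t|^{-\beta}\,\big|\,\Omega_0\big]\le Ce^{-\beta\Gamma}r(t)^{-\beta}.
\]
Choose $\Gamma$ with $CK^\beta e^{-\beta\Gamma}\le\frac12$. By Markov's inequality, $\QQ(|X_{t+1}-z|\ge Kr(t))\ge\frac14$, and \eqref{eq:girsanov} concludes the proof.
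\end{proof}

\subsection{Instability of premature consensus}\label{sec:instability}
A small swarm near a point $z\ne x_*$ sees the level set of $f$ as a hyperplane, and the drift is switched off on one side of it. The next lemma shows that the mean distance to $z$ then grows exponentially, however strong the drift is on the other side.

\begin{lemma}\label{lem:cone}
There are $\Lambda,\eta>0$ and, for every unit vector $\nu$, a function $\varphi$ that is smooth on $\rr^d\setminus\{0\}$ and positively homogeneous of degree one, such that for $y\ne0$,
\[
 c|y|\le\varphi\le C|y|,\qquad|\nabla\varphi|\le C,\qquad0\le\Delta\varphi\le C/|y|,
\]
and
\begin{equation}\label{eq:cone}
 \sigma^2|y|^2\Delta\varphi\ge\big(\Lambda+\lambda\one_{\{\nu\cdot y>-\eta|y|\}}\big)\varphi .
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi$ be a smooth function on the unit sphere with $\one_{\{\nu\cdot\omega>-\eta\}}\le\chi(\omega)\le\one_{\{\nu\cdot\omega>-2\eta\}}$. Let $\Lambda$ be the largest eigenvalue of $\sigma^2(\Delta_S+d-1)-\lambda\chi$, where $\Delta_S$ is the Laplace--Beltrami operator. The sphere is connected because $d\ge2$, so there is a smooth, strictly positive eigenfunction $u$. The function $\varphi(y)=|y|\,u(y/|y|)$ satisfies $\sigma^2|y|^2\Delta\varphi=(\Lambda+\lambda\chi)\varphi$, and by rotation the constants do not depend on $\nu$.

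It remains to choose $\eta$ so that $\Lambda>0$. The function $\nu\cdot\omega$ is an eigenfunction of $-\Delta_S$ with eigenvalue $d-1$. By symmetry, $u_0=(\nu\cdot\omega)^-$ satisfies $\int|\nabla u_0|^2=(d-1)\int u_0^2$, with integrals taken for the normalized surface measure. Moreover $u_0\le2\eta$ on the support of $\chi$. For $u_1=u_0+\eta$ we obtain
\[
 \int\Big(-\sigma^2|\nabla u_1|^2+\sigma^2(d-1)u_1^2-\lambda\chi u_1^2\Big)\ge2\sigma^2(d-1)\,\eta\int u_0-9\lambda\eta^2 .
\]
This is positive for small $\eta$, and then $\Lambda>0$ by the Rayleigh principle.
\end{proof}

We now transfer this growth to the nonlinear process. At each step, either $M$ drops by a fixed factor, or the spread later increases at a fixed exponential rate. Let $\kappa_0=\min\{\Lambda/2,\lambda/8\}$.

\begin{proposition}\label{prop:dichotomy}
There is $\theta\in(0,1)$ such that, for every integer $n\ge n_0$ with $\bar\e\le r(n)^2$, at least one of the following holds:
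\begin{enumerate}
\item[(a)] $M(n+1)\le(1-\theta)M(n)$;
\item[(b)] $r(n+j)\ge e^{\kappa_0j}\,r(n)$ for some integer $j\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that both fail. We derive a contradiction for small $\theta$; the constants $c,C$ below do not depend on $\theta$. Shift time so that $n$ becomes $-1$, and set
\[
 r=r(-1),\qquad R=M(-1)^{1/2},\qquad z=\int_{-1}^0v_t\,dt,\qquad\xi_t=v_t-z,\qquad Y_t=X_t-z.
\]
For $t\ge-1$, the function $M$ is nonincreasing and $G(v_t)\le M(t)$. Together with \eqref{eq:spread-upper}, this gives
\begin{equation}\label{eq:rough}
 r+|z|+|\xi_t|+\E|Y_t|\le CR,\qquad\bar\e\le CRr .
\end{equation}

\emph{Step 1: The weighted average moves little.} Let $z_j=\int_j^{j+1}v_t\,dt$ for integers $j\ge-1$. Since (b) fails, \eqref{eq:spread-lower} on $[j,j+2]$ gives $|z_{j+1}-z_j|+\|v-z_j\|_{L^2(j,j+1)}\le Cre^{\kappa_0j}$. Summing the increments, we find
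\begin{equation}\label{eq:motion}
 \|\xi\|_{L^2(j,j+1)}\le Cre^{\kappa_0j},\qquad j\ge-1.
\end{equation}
Because $2d\sigma^2\le2\sigma^2\ell/m<\lambda/2$, the drift of $|Y|^2$ satisfies
\[
 -2\lambda h\,Y\cdot(Y-\xi)+2d\sigma^2|Y-\xi|^2\le\tfrac\lambda2|Y|^2+C|\xi|^2.
\]
Gronwall's lemma, \eqref{eq:motion} and $2\kappa_0\le\lambda/4$ yield
\begin{equation}\label{eq:conditional}
 \E\big[|Y_t|^2\,\big|\,\F_s\big]\le e^{\lambda(t-s)/2}\big(|Y_s|^2+Cr^2\big),\qquad-1\le s\le0,\quad t\ge s.
\end{equation}

\emph{Step 2: The swarm is small and away from the minimizer.} Since (a) fails, \eqref{eq:diss1} gives $\int_{-1}^0\E|X_s-v_s|^2ds\le C\theta R^2$. By \eqref{eq:spread-lower} and \eqref{eq:spread-upper}, we have $r^2\le C\,\E|X_s-v_s|^2$ for each $s\in[-1,0]$, so $r^2\le C\theta R^2$. Hence $\int_{-1}^0\E|Y_s|^2ds\le C\theta R^2$ by \eqref{eq:motion}. Averaging \eqref{eq:conditional} over $s$, we get
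\begin{equation}\label{eq:small}
 \E|Y_0|^2\le C\theta R^2.
\end{equation}
On the other hand, $(1-\theta)R^2\le M(0)\le\ell|z|^2+\ell\,\E|Y_0|^2$. For small $\theta$, it follows that
\begin{equation}\label{eq:gradient}
 |\nabla G(z)|\ge m|z|\ge cR.
\end{equation}

\emph{Step 3: A second moment bound for the whole swarm.} Let $F(t)=M(t)-G(z)$. By \eqref{eq:rough}, $|G(v_t)-G(z)|\le CR|\xi_t|$, so \eqref{eq:diss2} gives $F'\le-\frac\lambda2F+CR(|\xi|+r)$. With $F(0)\le R^2$ and \eqref{eq:motion}, we obtain
\[
 F(j)\le R^2e^{-\lambda j/2}+CRre^{\kappa_0j},\qquad j\ge0.
\]
Moreover, $F$ is nonincreasing and $F(t)\ge G(v_t)-G(z)\ge-CR|\xi_t|$. Averaging over $[j+1,j+2]$ gives $F(j+1)\ge-CRre^{\kappa_0j}$. By \eqref{eq:diss1}, $\int_j^{j+1}\E|X_t-v_t|^2dt\le C(F(j)-F(j+1))$. Since also $|\xi_t|^2\le CR|\xi_t|$, we conclude that
\begin{equation}\label{eq:global}
 \int_j^{j+1}\E|Y_t|^2dt\le C\big(R^2e^{-\lambda j/2}+Rre^{\kappa_0j}\big),\qquad j\ge0.
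\end{equation}

\emph{Step 4: Growth of the first moment.} Take $\varphi$ from Lemma~\ref{lem:cone} with $\nu=\nabla G(z)/|\nabla G(z)|$. We have $Y\cdot\nabla\varphi(Y)=\varphi(Y)$ and $|Y-\xi|^2\Delta\varphi(Y)\ge|Y|^2\Delta\varphi(Y)-C|\xi|$. By \eqref{eq:cone}, the drift of $\varphi(Y)$ is therefore at least
\[
 \Lambda\varphi(Y)-C|\xi|-Ch|Y|\,\one_{\{\nu\cdot Y\le-\eta|Y|\}}.
\]
Expanding $G$ at $z$ gives $D\le\nabla G(z)\cdot(Y-\xi)+\frac\ell2|Y|^2$. If $\nu\cdot Y\le-\eta|Y|$, this implies
\[
 \eta|Y|\le|\xi|+\frac{-D+\frac\ell2|Y|^2}{|\nabla G(z)|}.
\]
We multiply by $h$ and use $-hD\le\bar\e\le CRr$, from \eqref{eq:hD} and \eqref{eq:rough}, together with \eqref{eq:gradient}. The drift of $\varphi(Y)$ is thus at least $\Lambda\varphi(Y)-C(|\xi|+r+|Y|^2/R)$, and
\[
 e^{-\Lambda T}\,\E[\varphi(Y_T)\,|\,\F_0]\ge\varphi(Y_0)-C\int_0^Te^{-\Lambda t}\Big(|\xi_t|+r+R^{-1}\E\big[|Y_t|^2\,\big|\,\F_0\big]\Big)dt.
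\]
To justify this at the singular point $Y=0$, apply It\^o's formula to mollifications $\varphi_\delta$. Their gradients are uniformly bounded, and $y\cdot\nabla\varphi_\delta(y)\to\varphi(y)$ everywhere. The distributional Laplacian of the Lipschitz function $\varphi$ has no mass at the origin when $d\ge2$. Hence $\Delta\varphi_\delta\ge0$, and Fatou's lemma applies to the second-order term.

By \eqref{eq:rough}, the left-hand side tends to zero in $L^1$ as $T\to\infty$. Using \eqref{eq:motion} and $\kappa_0\le\Lambda/2$, we arrive at
\begin{equation}\label{eq:amplify}
 |Y_0|\le C_1r+\frac{C_1}R\int_0^\infty e^{-\Lambda t}\,\E\big[|Y_t|^2\,\big|\,\F_0\big]\,dt
\end{equation}
with a constant $C_1$ independent of $\theta$.

\emph{Step 5: The contradiction.} Let $K=2C_1+1$ and $E=\{|Y_0|\ge Kr\}$. Lemma~\ref{lem:lift} gives $\PP(E)\ge p_K$. On $E$, the term $C_1r$ in \eqref{eq:amplify} is at most $|Y_0|/2$. Dividing by $|Y_0|$ and integrating over $E$, we get
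\[
 p_K\le2C_1\int_0^\infty e^{-\Lambda t}J(t)\,dt,\qquad J(t)=\E\bigg[\one_E\,\frac{|Y_t|^2}{R\,|Y_0|}\bigg].
\]
We bound $J$ in two ways. On $E$, \eqref{eq:conditional} gives
\begin{equation}\label{eq:onE}
 \frac{\E[|Y_t|^2\,|\,\F_0]}{R\,|Y_0|}\le Ce^{\lambda t/2}\,\frac{|Y_0|}R,
\end{equation}
so $J(t)\le C\sqrt\theta\,e^{\lambda t/2}$ by \eqref{eq:small}. Next, let $t\in[j,j+1]$. By \eqref{eq:onE}, the part of $E$ where $|Y_0|\le Re^{-\lambda j/2}$ contributes at most $C$ to $J(t)$. On the rest of $E$ we have $R|Y_0|\ge\max\{R^2e^{-\lambda j/2},Rr\}$. Hence \eqref{eq:global} gives $\int_j^{j+1}J\,dt\le Ce^{\kappa_0j}$. Altogether,
\[
 p_K\le C\sum_{j\ge0}e^{-\Lambda j}\min\big\{\sqrt\theta\,e^{\lambda j/2},\ e^{\kappa_0j}\big\}.
\]
Since $\kappa_0<\Lambda$, the sum tends to zero as $\theta\to0$ by dominated convergence. As $p_K$ does not depend on $\theta$, this is a contradiction for small $\theta$.
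\end{proof}

\subsection{Convergence towards the global minimizer}
The spread is bounded, so alternative (a) must occur at a positive fraction of all times. A similar balance between progress and step size is used in the drift analysis of evolution strategies \cite{AAG}.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and assume \textup{(A1)--(A4)}. There are $\kappa,\gamma>0$, depending only on $d,\lambda,\sigma,A$, and $\alpha_0,C<\infty$, depending also on $f$ and $\rho_0$, with the following property. For every $\alpha\ge\alpha_0$ and every switch $H$ of width $\e$, the model \eqref{eq:model} has a solution, and every solution satisfies
\begin{equation}\label{eq:main}
 |v_f[\rho_t]-x_*|^2+\int_{\rr^d}|x-x_*|^2d\rho_t\le C\big(e^{-\kappa t}+\e^\gamma\big)\qquad\text{for all }t\ge0.
\end{equation}
In particular, if $H$ is the Heaviside function, then $\rho_t\to\delta_{x_*}$ exponentially fast in the $2$-Wasserstein distance, and $f(v_f[\rho_t])\to\min f$, for each fixed $\alpha\ge\alpha_0$.

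If in addition $f\in\C^2(\rr^d)$ satisfies $\nabla^2f\ge mI$ and $\Delta f\le\ell$ with $\lambda m>4\sigma^2\ell>0$, then one may take $\alpha_0=0$, with $\kappa,\gamma$ depending only on $d,\lambda,\sigma,m,\ell$.
\end{theorem}
\begin{proof}
Take $\alpha_0$ and $n_0$ from Lemma~\ref{lem:trap}. Existence is Lemma~\ref{lem:existence}. By \eqref{eq:trap}, the left-hand side of \eqref{eq:main} is bounded for $t\le n_0$, and it is at most $4M(t)/m$ for $t\ge n_0$. It thus suffices to estimate the nonincreasing function $M$ on $[n_0,\infty)$.

We define integers $n_0<n_1<\cdots$ recursively. If $\bar\e>r(n_i)^2$, we stop. Otherwise we apply Proposition~\ref{prop:dichotomy} at $n_i$. If (a) holds, we set $n_{i+1}=n_i+1$; if not, we set $n_{i+1}=n_i+j$ with $j$ from (b). Let $k_i$ be the number of steps of type (a) among the first $i$ steps. By \eqref{eq:spread-lower},
\begin{equation}\label{eq:chain}
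 M(n_i)\le b\,(1-\theta)^{k_i},\qquad r(n_i)\ge r(0)\,c_0^{\,n_0+k_i}\,e^{\kappa_0(n_i-n_0-k_i)}.
\end{equation}
Since $r(n_i)^2\le2b/m$ by \eqref{eq:spread-upper}, the second inequality gives $\kappa_0n_i\le(\kappa_0+|\log c_0|)\,k_i+C$. For $t\in[n_i,n_{i+1}]$, it follows that
\[
 M(t)\le b\,(1-\theta)^{k_{i+1}-1}\le Ce^{-\kappa t},\qquad\kappa=\frac{\kappa_0\,|\log(1-\theta)|}{\kappa_0+|\log c_0|}.
\]
If the recursion never stops, which is the case for $\e=0$, this covers all $t\ge n_0$. If it stops at $n_i$, then $\bar\e>r(0)^2c_0^{2(n_0+k_i)}$ by \eqref{eq:chain}. For $t\ge n_i$ we then have
\[
 M(t)\le b\,(1-\theta)^{k_i}=b\,c_0^{2\gamma k_i}\le C\e^\gamma,\qquad\gamma=\frac{|\log(1-\theta)|}{2\,|\log c_0|}.
\]
This proves \eqref{eq:main}.

Under the additional hypothesis, the conclusions of Lemma~\ref{lem:G} hold with $G=f$, $C_0=1$ and any $b$. Lemma~\ref{lem:lyapunov} then gives $G(v_t)\le M(t)\le M(0)$ for all $t\ge0$ and all $\alpha\ge0$. Hence \eqref{eq:trap} holds with $b=2M(0)$ and $n_0=0$, and the rest of the proof is unchanged.
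\end{proof}

\section{Examples and Counterexamples}\label{sec:examples}

\subsection{The benchmark functions}
The two test functions of \cite{PTTM} are, up to shifts,
\begin{align*}
 f_A(x)&=20\big(1-e^{-0.2|x|/\sqrt d}\big)+e-\exp\Big(\frac1d\sum\nolimits_i\cos(2\pi x_i)\Big),\\
 f_R(x)&=\frac1d\sum\nolimits_i\big(x_i^2+10-10\cos(2\pi x_i)\big).
\end{align*}
Both satisfy (A1) with $x_*=0$. The Rastrigin function $f_R$ is smooth, grows quadratically, and its Hessian at $0$ is a positive multiple of the identity.

The Ackley function $f_A$ is not differentiable at $0$. Writing $e^{-s}=\cosh s-\sinh s$, we see that $f_A=|x|\,a_1+a_2$ with smooth $a_1,a_2$, where $a_1(0)>0$ and $a_2=O(|x|^2)$. Then $|x|\,a_1a_2$ is $\C^2$ with vanishing Hessian at $0$. So $f_A^2$ is $\C^2$ with Hessian $2a_1(0)^2I$ at $0$, and (A2) holds with $\psi(s)=s^2$.

In both cases $\tau=d$, and Theorem~\ref{thm:main} applies whenever $d\ge2$ and $0<4d\sigma^2<\lambda$. For $f_R$, every initial density with finite second moment is allowed. For $f_A$, its support has to contain $x_*$.

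\subsection{The model without switch}\label{sec:noswitch}
Exact convergence fails for $H\equiv1$, even for $f(x)=|x|^2/2$. Let $\sigma=0$ and $\rho_0=\mathcal N(y_0,I)$ with $y_0\ne0$. Then $\rho_t=\mathcal N(y_t,e^{-2\lambda t}I)$, where $y'=\lambda(v-y)$ and $v_t=y_t/(1+\alpha e^{-2\lambda t})$. Integration gives
\[
 \lim\nolimits_{t\to\infty}v_t=\frac{y_0}{\sqrt{1+\alpha}}\ne x_*.
\]
Thus the tolerance in \cite[Lemma~2.3]{PTTM} cannot be removed for any finite $\alpha$ without the switch. With the switch, Proposition~\ref{prop:deterministic} applies to the same data.

\subsection{The stochastic model in $d=1$}
The last assertion of Theorem~\ref{thm:main} is false on the line. Let $f(x)=x^2/2$, $\alpha=0$, $\sigma>0$, $\e=0$ and $v_0>0$. Then $v_t=\E X_t$, and $Y=v-X$ satisfies
\[
 v'=-\lambda\,\E[(1-h)Y],\qquad dY=(v'-\lambda hY)\,dt+\sqrt2\,\sigma Y\,d\widetilde W
\]
for a Brownian motion $\widetilde W$. As long as $v>0$, we have $0\le Y\le2v$ on $\{h<1\}$, so that $0\ge v'\ge-\lambda\sqrt{2v}\,\E\sqrt{Y^+}$. Since $v'\le0$, variation of constants gives $Y_t^+\le Y_0^+\exp(\sqrt2\sigma\widetilde W_t-\sigma^2t)$. Hence $\E\sqrt{Y_t^+}\le e^{-\sigma^2t/4}\,\E\sqrt{Y_0^+}$, and
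\[
 \sqrt{v_t}\ge\sqrt{v_0}-\frac{2\sqrt2\,\lambda}{\sigma^2}\,\E\sqrt{Y_0^+}.
\]
If $\rho_0$ is a Gaussian with mean $1$ and small variance, then $v_t$ stays away from $x_*=0$ for all time.

\section{Conclusion}\label{sec:conclusion}
In the original CBO model, the weight and the switch perform different tasks. A finite value of $\alpha$ suffices to select a neighborhood of the global minimizer. Inside it, the switch and the noise prevent premature consensus, and the swarm converges exponentially fast, up to an error controlled by the width of the switch alone.

Several questions remain open. We do not know whether (A3) can be relaxed to the condition $\lambda>d\sigma^2$ of the finite-time theory. The exponents $\kappa$ and $\gamma$ produced by the proof are small, and we make no claim that they are sharp. Finally, our results concern the mean-field process. A quantitative particle approximation that is uniform in the width of the switch would turn \eqref{eq:main} into a complexity bound in which $\alpha$ does not depend on the accuracy.

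\end{document}
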